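\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calX}{\mathcal{X}}
\DeclareMathOperator{\rad}{rad}

\title{A Polynomial-Time $(2+\sqrt2)$-Approximation of the Core\\ in Semi-Centroid Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In semi-centroid clustering with dual metric loss, an agent pays its distance to the center of its cluster in one metric, plus its distance to the farthest member of that cluster in another. \citet{CSY25} proved that the $3$-core is always non-empty, and gave a polynomial-time algorithm for the $(3+2\sqrt3)$-core.

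We lower the polynomial-time factor from $3+2\sqrt3\approx6.464$ to $2+\sqrt2\approx3.414$. We also show that this is the exact computational threshold of the greedy step on which both algorithms rest: performing that step with any smaller factor is NP-hard, or outright impossible. The same algorithmic ideas improve the polynomial-time factor for fully justified representation from $4$ to $2$, sharpen both the existential and the efficient core bounds when the two metrics are proportional, and give constant core approximations when the two losses are combined by any monotone norm.
\end{abstract}

\section{Introduction}\label{sec:intro}

When the points being clustered are people, a good aggregate objective does not rule out that a large group is badly served. Proportional fairness addresses this concern. If $n$ agents are divided into $k$ clusters, then any $n/k$ of them are entitled to a cluster. A clustering lies in the $\beta$-core if no such group can use its entitlement to reduce the loss of each of its members by a factor greater than $\beta$.

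What can be guaranteed depends on what the agents care about. In \emph{centroid} clustering \citep{CFLM19}, they want a nearby center. In \emph{non-centroid} clustering \citep{CMS24}, they want to be near the other members of their cluster. Often both matter: an employee assigned to a team cares about the team's task and about the colleagues on it, and the two preferences may be unrelated. \citet{CSY25} introduced \emph{semi-centroid} clustering to model this, with a \emph{dual metric loss} that adds a centroid loss and a non-centroid loss measured in two arbitrary metrics.

Their main result is that the $3$-core is non-empty for this loss, and that a clustering in the $(3+2\sqrt3)$-core can be found in polynomial time. The two factors are far apart because the existence proof repeatedly selects a \emph{most cohesive cluster}, which is NP-hard to find, and the efficient version substitutes a $4$-approximation. We show that most of this gap can be removed, and that the remainder is inherent to the greedy approach.

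\subsection{Our Results}

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{llcc}
\toprule
\textbf{Loss} & \textbf{Guarantee} & \textbf{\citet{CSY25}} & \textbf{This paper}\\
\midrule
Dual metric & Core, efficient & $3+2\sqrt3\approx6.464$ & $2+\sqrt2\approx3.414$\\
 & Core, existential & $3$ & unchanged\\
 & FJR, efficient & $4$ & $2$\\
\midrule
Weighted single metric & Core, efficient & $\min\{f_\lambda,\frac2\lambda\}$ & $\min\{3+\frac{\lambda}{1+\lambda},1+\frac1\lambda\}$\\
 & Core, existential & $\min\{3,\frac2\lambda\}$ & $\min\{2+\frac1{1+\lambda},1+\frac1\lambda\}$\\
\midrule
Monotone norm & Core, efficient & --- & $2+\sqrt3$\\
 & Core, existential & --- & $3$\\
\bottomrule
\end{tabular}
\caption{Upper bounds for semi-centroid clustering, where $f_\lambda=\frac{\sqrt{13+2\lambda-11\lambda^2}+3-\lambda}{2-2\lambda}$.}
\label{tab:results}
\end{table}

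Our main result (Theorem~\ref{thm:main}) is a deterministic polynomial-time algorithm for the $(2+\sqrt2)$-core under the dual metric loss. It keeps the outline of \citet{CSY25}: select a cohesive cluster, then let a limited set of other agents join it. The new ingredient is a selection rule with an \emph{additive} guarantee. Compared with any coalition, its error is at most the non-centroid loss of any one member of that coalition. This error and the detour to the selected center can then be charged to two different parts of a single agent's loss.

Next, we determine how far this outline can go. The greedy algorithms for the core repeat a step that we call a \emph{$\beta$-safe capture}: they remove $\lceil n/k\rceil$ agents and open one cluster which, by itself, stops every coalition containing a removed agent from deviating. Theorems~\ref{thm:main} and~\ref{thm:barrier} settle this step for every $\beta$. For $\beta<3$, a $\beta$-safe capture need not exist. For $3\le\beta<2+\sqrt2$, one always exists but is NP-hard to find. For $\beta\ge2+\sqrt2$, one can be found in polynomial time. These limits concern the greedy step, and are not lower bounds for arbitrary clustering algorithms.

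Table~\ref{tab:results} lists our remaining results. For the weighted single metric loss, both core bounds improve strictly at every $\lambda\in(0,1)$, and the worst case of the efficient bound over $\lambda$ drops from about $5$ to below $3.303$. The bounds for monotone norms address a question of \citet{CSY25} about non-additive combinations of the two losses. Finally, we halve the efficient factor for fully justified representation (FJR).

\subsection{Related Work}

For centroid clustering, \citet{CFLM19} showed that Greedy Capture attains the $(1+\sqrt2)$-core, and that no factor below $2$ can be guaranteed. Their analysis examines the first captured member of a coalition together with its worst-off member, and so does ours. \citet{MS20} obtained better bounds for special metrics, while \citet{ALCV24} and \citet{KP24} connected the problem to axioms from multiwinner voting. Recently, \citet{CDO26a} raised the lower bound to $2.1508$; this bound carries over to the dual metric loss by making the non-centroid metric zero. When every agent location is a feasible center, \citet{CDO26b} used Scarf's theorem to prove that the $2$-core of centroid clustering is non-empty.

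For non-centroid clustering with the maximum-distance loss, \citet{CMS24} attained the $2$-core by growing balls around agents, and introduced most cohesive clusters. Our selection rule extends their ball-growing step. \citet{BDKP25} showed that no factor below $2^{1/5}$ can be guaranteed in that model.

The closest work is that of \citet{CSY25}. The model is theirs, as is the idea of letting a tentative cluster grow by an amount proportional to its maximum loss. To our knowledge, their upper bounds have not been improved before.

\section{Preliminaries}\label{sec:prelims}

\subsection{Clustering Model}

An instance has a set $\calN$ of $n$ agents, a finite non-empty set $\calM$ of feasible centers, and a positive integer $k$. We write $\tau=\lceil n/k\rceil$ and $[t]=\{1,\dots,t\}$. A \emph{cluster} is a pair $(C,x)$ with $C\subseteq\calN$ and $x\in\calM$, and it gives each $i\in C$ a loss $\ell_i(C,x)\ge0$. Its \emph{radius} is
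\[
\rad(C,x)=\max_{i\in C}\ell_i(C,x).
\]
A \emph{clustering} $\calX$ consists of at most $k$ clusters whose member sets partition $\calN$. As in \citet{CSY25}, two clusters may use the same center. We write $\ell_i(\calX)$ for the loss of $i$ in its cluster.

\subsection{Loss Functions}

\paragraph{Dual metric loss.} Let $d^m$ be a pseudometric on $\calN$, and let $d^c$ be a pseudometric on $\calN\cup\calM$. Define
\[
\ell_i^m(C)=\max_{j\in C}d^m(i,j),\qquad \ell_i(C,x)=\ell_i^m(C)+d^c(i,x).
\]

\paragraph{Weighted single metric loss.} This is the case $d^m=\lambda d$ and $d^c=(1-\lambda)d$, for one pseudometric $d$ and a parameter $\lambda\in[0,1]$.

\paragraph{Monotone norm loss.} More generally, let $g$ be a norm on $\mathbb R^2$ that is non-decreasing in each coordinate on $\mathbb R^2_{\ge0}$, and put $\ell_i(C,x)=g(\ell_i^m(C),d^c(i,x))$. Examples include the sum and the maximum of the two losses.

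\medskip
All of these losses are \emph{monotone}: $\ell_i(C,x)\le\ell_i(B,x)$ whenever $i\in C\subseteq B$. In particular, if exactly $k\le n$ non-empty clusters are required, clusters can be split at no cost.

\subsection{Proportional Fairness Guarantees}

A \emph{coalition} is a cluster $(S,y)$ with $|S|\ge\tau$. It is a coalition \emph{in} $U\subseteq\calN$ if $S\subseteq U$. A \emph{most cohesive cluster} in $U$ is a coalition in $U$ of minimum radius. By monotonicity, we may take it to have exactly $\tau$ members.

\begin{definition}[Core]
For $\beta\ge1$, a clustering $\calX$ is in the \emph{$\beta$-core} if every coalition $(S,y)$ has a member $j$ with $\ell_j(\calX)\le\beta\,\ell_j(S,y)$.
\end{definition}

\begin{definition}[FJR]
For $\beta\ge1$, a clustering $\calX$ is \emph{$\beta$-FJR} if every coalition $(S,y)$ has a member $j$ with $\ell_j(\calX)\le\beta\rad(S,y)$.
\end{definition}

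\section{Safe Captures}\label{sec:captures}

We first isolate the step that a greedy algorithm for the core has to perform. It involves two sets: the agents $P$ who use up their entitlement on a new cluster, and the possibly larger set $B$ of agents who are allowed to join it.

\begin{definition}[Safe capture]\label{def:safe}
Let $U\subseteq\calN$. A \emph{capture} in $U$ is a triple $(P,B,x)$ with $P\subseteq B\subseteq U$, $|P|=\tau$, and $x\in\calM$. A coalition $(S,y)$ in $U$ is a \emph{$\beta$-threat} to this capture if
\[
S\cap P\ne\emptyset\qquad\text{and}\qquad \beta\,\ell_j(S,y)<\ell_j(B,x)\ \text{ for all }j\in S\cap B.
\]
The capture is \emph{$\beta$-safe} if it has no $\beta$-threat.
\end{definition}

The analyses of the earlier greedy algorithms can be phrased in these terms. For centroid clustering \citep{CFLM19}, $P$ comes from a smallest ball around a center and $B=U$. For non-centroid clustering \citep{CMS24}, $P$ comes from a smallest ball around an agent and $B=P$. In \citet{CSY25}, $P$ comes from an exact or approximate most cohesive cluster, and $B$ consists of the agents permitted to switch to it. Algorithm~\ref{alg:outer} turns any such rule into a clustering.

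\begin{algorithm}[htb]
\DontPrintSemicolon
\caption{Iterated Capture}\label{alg:outer}
\KwIn{An instance, and a rule that returns a capture in any $U\subseteq\calN$ with $|U|\ge\tau$}
\KwOut{A clustering $\calX$}
$U_1\gets\calN$, $t\gets1$\;
\While{$U_t\ne\emptyset$}{
  \eIf{$|U_t|\ge\tau$}{
    $(P_t,B_t,x_t)\gets$ the capture in $U_t$ returned by the rule\;
  }{
    $P_t\gets U_t$, $B_t\gets U_t$, $x_t\gets$ any center\;
  }
  $U_{t+1}\gets U_t\setminus P_t$, $t\gets t+1$\;
}
Place each $j\in\calN$ in $C_t$ for one index $t$ minimizing $\ell_j(B_t,x_t)$ subject to $j\in B_t$\;
\Return{$\calX=\{(C_t,x_t):C_t\ne\emptyset\}$}
\end{algorithm}

\begin{lemma}\label{lem:outer}
For monotone losses, Algorithm~\ref{alg:outer} returns a clustering. If all captures returned by the rule are $\beta$-safe, this clustering is in the $\beta$-core.
\end{lemma}
\begin{proof}
There are $\lceil n/\tau\rceil\le k$ rounds. The sets $P_t\subseteq B_t$ partition $\calN$, so every agent is placed. Since $C_t\subseteq B_t$ for all $t$, monotonicity and the placement rule give
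\begin{equation}\label{eq:promise}
\ell_j(\calX)\le\ell_j(B_t,x_t)\qquad\text{for all $t$ and all $j\in B_t$.}
\end{equation}
Given a coalition $(S,y)$, let $t$ be the first round with $S\cap P_t\ne\emptyset$. Then $S\subseteq U_t$, so $|U_t|\ge\tau$ and the rule was called in this round. As $(S,y)$ is not a $\beta$-threat, some $j\in S\cap B_t$ has $\ell_j(B_t,x_t)\le\beta\,\ell_j(S,y)$. Now apply \eqref{eq:promise}.
\end{proof}

\section{The Core}\label{sec:core}

Section~\ref{sec:dual} proves our main theorem, and Section~\ref{sec:limits} proves the matching limits on safe captures. Sections~\ref{sec:single} and~\ref{sec:norm} treat the other two loss families.

\subsection{Dual Metric Loss}\label{sec:dual}

\begin{theorem}\label{thm:main}
Under the dual metric loss, a $(2+\sqrt2)$-safe capture in any $U\subseteq\calN$ with $|U|\ge\tau$ can be found using $O(n^2|\calM|\log n)$ arithmetic operations. Consequently, a clustering in the $(2+\sqrt2)$-core can be found using $O(kn^2|\calM|\log n)$ arithmetic operations.
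\end{theorem}

\begin{algorithm}[htb]
\DontPrintSemicolon
\caption{Pivot Selection}\label{alg:pivot}
\KwIn{A set $U\subseteq\calN$ with $|U|\ge\tau$}
\KwOut{A set $P\subseteq U$ of $\tau$ agents, a center $x$, and a score $r$}
\For{$p\in U$, $x\in\calM$, and $\rho\in\{d^m(p,j):j\in U\}$}{
  $A\gets\{j\in U:d^m(p,j)\le\rho\}$\;
  \If{$|A|\ge\tau$}{
    $P\gets$ the $\tau$ agents $j\in A$ with the smallest keys $\kappa(j)=d^m(p,j)+d^c(j,x)$\;
    Record $(P,x,r)$ with score $r=\rho+\max_{j\in P}\kappa(j)$\;
  }
}
\Return{a recorded triple with the smallest score}
\end{algorithm}

\paragraph{Algorithm description.} We choose $P$ and $x$ with Algorithm~\ref{alg:pivot}, breaking ties arbitrarily. It tries every center $x$, every \emph{pivot} agent $p$, and every bound $\rho$ on the non-centroid distance from $p$. Once these are fixed, $\rho+\kappa(j)$ bounds the loss of $j$ regardless of who else is chosen from $A$. The best set is therefore found by sorting. Given the output $(P,x,r)$ and a target factor $\beta>1$, we let
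\begin{equation}\label{eq:grow}
s=\frac r{\beta-1},\qquad B=\Bigl\{j\in U:\min_{i\in P}d^m(i,j)\le s\Bigr\},
\end{equation}
and use the capture $(P,B,x)$.

The first lemma is the additive guarantee mentioned in the introduction.

\begin{lemma}\label{lem:pivot}
The output of Algorithm~\ref{alg:pivot} satisfies $\rad(P,x)\le r$. Moreover, for every coalition $(S,y)$ in $U$ and every $i\in S$,
\begin{equation}\label{eq:additive}
r\ \le\ \ell_i^m(S)+\max_{j\in S}\bigl(d^m(i,j)+d^c(j,y)\bigr)\ \le\ \ell_i^m(S)+\rad(S,y).
\end{equation}
The algorithm can be implemented with $O(n^2|\calM|\log n)$ arithmetic operations.
\end{lemma}
\begin{proof}
Let $p$ and $\rho$ be the values for which the output was recorded. Any $j,j'\in P$ have $d^m(j,j')\le d^m(p,j)+\rho$. Hence $\ell_j(P,x)\le\kappa(j)+\rho\le r$.

Next, consider the iteration with pivot $i$, center $y$, and $\rho=\ell_i^m(S)$. Its set $A$ contains $S$, so a triple is recorded, and the $\tau$-th smallest key in $A$ is at most the largest key in $S$. This is the first inequality of \eqref{eq:additive}. The second holds because $d^m(i,j)\le\ell_j^m(S)$ for $j\in S$.

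For each pair $(p,x)$, scan the agents in increasing order of $d^m(p,\cdot)$ while keeping the $\tau$ smallest keys in a heap. This gives the scores for all $\rho$ in $O(n\log n)$ operations. The set $P$ needs to be constructed only for the best score.
\end{proof}

The second lemma describes the threats that survive the enlargement from $P$ to $B$. It does not depend on how $P$ was selected.

\begin{lemma}\label{lem:grow}
Let $\beta>1$, let $P\subseteq U$ have $\tau$ members, let $\rad(P,x)\le r$, and define $s$ and $B$ by \eqref{eq:grow}. If $(S,y)$ is a $\beta$-threat to $(P,B,x)$ and $i\in S\cap P$, then
\begin{enumerate}
\item[(a)] $\ell_i(B,x)\le\beta s$, $\ \ell_i(S,y)<s$, and $S\subseteq B$;
\item[(b)] $\beta\,\ell_j(S,y)<\beta s+d^m(i,j)+d^c(i,j)$ for all $j\in S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every member of $B$ is within $d^m$-distance $s$ of $P$, so $\ell_i^m(B)\le\ell_i^m(P)+s$. Thus $\ell_i(B,x)\le r+s=\beta s$. Since $i\in S\cap B$, the definition of a threat yields $\ell_i(S,y)<s$. Every $j\in S$ then has $d^m(i,j)<s$, and so belongs to $B$. This proves (a).

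For (b), take $j\in S$. We know that $j\in B$, so the definition of a threat and the two triangle inequalities give
\[
\beta\,\ell_j(S,y)<\ell_j(B,x)\le\ell_i(B,x)+d^m(i,j)+d^c(i,j)\le\beta s+d^m(i,j)+d^c(i,j).\qedhere
\]
\end{proof}

We now combine the two lemmas. The error in Lemma~\ref{lem:pivot} is the non-centroid part of $\ell_i(S,y)$, the error in Lemma~\ref{lem:grow} will be its centroid part, and the two parts sum to less than $s$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\beta=2+\sqrt2$, take $(P,x,r)$ from Algorithm~\ref{alg:pivot}, and define $s$ and $B$ by \eqref{eq:grow}. Suppose that $(S,y)$ is a $\beta$-threat to $(P,B,x)$, and fix $i\in S\cap P$. For every $j\in S$,
\[
d^m(i,j)+d^c(i,j)\le d^m(i,j)+d^c(j,y)+d^c(i,y)\le\ell_j(S,y)+d^c(i,y).
\]
Substituting this into Lemma~\ref{lem:grow}(b), for a member $j$ with the largest loss in $(S,y)$, gives
\begin{equation}\label{eq:radius}
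(\beta-1)\rad(S,y)<\beta s+d^c(i,y).
\end{equation}
We have $\beta/(\beta-1)=\sqrt2$ and $\beta-1\ge1$, so $\rad(S,y)<\sqrt2\,s+d^c(i,y)$. By \eqref{eq:additive} and Lemma~\ref{lem:grow}(a),
\[
r\le\ell_i^m(S)+\rad(S,y)<\sqrt2\,s+\ell_i^m(S)+d^c(i,y)=\sqrt2\,s+\ell_i(S,y)<(1+\sqrt2)s=r.
\]
This contradiction shows that the capture is $\beta$-safe, and Lemma~\ref{lem:outer} gives the core guarantee.

There are at most $k$ rounds. Apart from Algorithm~\ref{alg:pivot}, each takes $O(n^2)$ operations to compute $B$ and the losses $\ell_j(B,x)$. No irrational arithmetic is needed, since a distance $a$ satisfies $a\le s=(\sqrt2-1)r$ exactly when $(a+r)^2\le2r^2$.
\end{proof}

\begin{remark}\label{rem:three}
Inequality \eqref{eq:radius} uses only Lemma~\ref{lem:grow}. If $(P,x)$ is a most cohesive cluster, $r=\rad(P,x)$, and $\beta=3$, it shows that a threat would have $\rad(S,y)<2s=r$, which is impossible. Thus a $3$-safe capture always exists. This is the existence theorem of \citet{CSY25} in our language.
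\end{remark}

\begin{remark}
The additive form of \eqref{eq:additive} matters. It implies that $(P,x)$ is a $2$-approximate most cohesive cluster, but inserting only this fact into the analysis of \citet{CSY25} yields the weaker factor $2+\sqrt5\approx4.236$.
\end{remark}

\subsection{Lower Bounds for Safe Captures}\label{sec:limits}

Neither the constant in Theorem~\ref{thm:main} nor the one in Remark~\ref{rem:three} can be lowered by a better capture rule.

\begin{theorem}\label{thm:barrier}
The following hold for the dual metric loss.
\begin{enumerate}
\item[(i)] For every $\beta\in[1,3)$, some instance has no $\beta$-safe capture in $\calN$.
\item[(ii)] For every fixed $\beta\in[3,2+\sqrt2)$, finding a $\beta$-safe capture in $\calN$ is NP-hard.
\end{enumerate}
\end{theorem}

Both parts use one construction, which forces $B$ to grow step by step. To stop one threat, $B$ has to admit an agent from outside $P$. This raises the losses of the agents in $P$, which creates a new threat involving slightly more distant agents, and so on.

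\paragraph{The layered instance.} We start from a \emph{base}: an integer $\tau\ge2$, finite sets $V\subseteq Y$, a pseudometric $d_0^m$ on $V$, and a pseudometric $d_0^c$ on $Y$. We view $V$ as agents and $Y$ as centers, with the dual metric loss. Call the base \emph{covered} if every $v\in V$ belongs to a cluster with $\tau$ members and radius at most $2$.

Given $\gamma\in[3,4)$ and $1\le\beta<\gamma$, fix a positive integer $L$ with $\gamma-\gamma^{-L}>\beta$. Let $h_l=1-\gamma^{-l}$ for $0\le l\le L$, so that $h_0=0$ and
\begin{equation}\label{eq:steps}
\gamma h_l=\gamma-1+h_{l-1}\qquad\text{for }l\in[L].
\end{equation}
Let $Z=[L]\times[\tau]$. For distinct points $(a,b)$ and $(a',b')$ of $Z$, let their distance $\delta$ be $h_l$, where $l\in[L]$ is congruent to $a+a'$ modulo $L$. All these distances lie in $[2/3,1)$, so $\delta$ is a metric. For each $z\in Z$ and $l\in[L]$, at least $\tau-1$ points are at distance exactly $h_l$ from $z$.

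The layered instance has $\calN=V\times Z$, $\calM=Y\times Z$, and $k=|V|L$, so that $n/k=\tau$. Its pseudometrics are
\begin{align*}
d^m\bigl((v,z),(v',z')\bigr)&=d_0^m(v,v')+\delta(z,z'),\\
d^c\bigl((y,z),(y',z')\bigr)&=d_0^c(y,y')+8\cdot\mathbf 1[z\ne z'].
\end{align*}
For each $z\in Z$, the \emph{layer} with second coordinate $z$ is a copy of the base.

\begin{lemma}\label{lem:layers}
Suppose that the base is covered, and let $(P,B,(x,z))$ be a $\beta$-safe capture in $\calN$.
\begin{enumerate}
\item[(a)] $P=P_0\times\{z\}$ for some $P_0\subseteq V$.
\item[(b)] Suppose that $u,u'\in P_0$, not necessarily distinct, satisfy
\[
d_0^m(u,u')+\min\{d_0^c(u,x),d_0^c(u',x)\}\ge\gamma-1.
\]
Then every $v\in V$ with $(v,z)\in B$ has
\[
\ell_{(v,z)}\bigl(B,(x,z)\bigr)\ge d_0^m(v,u')+d_0^c(v,x)+1-\gamma^{-L}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Suppose that $P$ contains $(v,z')$ with $z'\ne z$. As the base is covered, this agent belongs to a coalition of radius at most $2$ inside layer $z'$. Every member of $B$ in that layer has loss at least $8>2\beta$ in $(B,(x,z))$. The coalition is therefore a $\beta$-threat, a contradiction.

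(b) We prove by induction on $l\in\{0,\dots,L\}$ that, for each $w\in\{u,u'\}$, the set $B$ contains an agent $(w,z')$ with $\delta(z,z')=h_l$. The case $l=L$ and $w=u'$ gives the claim. For $l=0$, take $z'=z$.

Let $l\ge1$. By symmetry, it suffices to treat $w=u$. Let $S$ consist of $i=(u,z)$ and $\tau-1$ agents $(u,z')$ with $\delta(z,z')=h_l$. Give $S$ the center $(u,z)$, which is feasible because $V\subseteq Y$. Agent $i$ lies in $P$ and has loss $h_l$ in this coalition. On the other hand, the induction hypothesis for $u'$ and \eqref{eq:steps} give
\[
\ell_i\bigl(B,(x,z)\bigr)\ge d_0^m(u,u')+h_{l-1}+d_0^c(u,x)\ge\gamma-1+h_{l-1}=\gamma h_l>\beta h_l.
\]
If $S\cap B$ were $\{i\}$, the coalition would be a $\beta$-threat. So $B$ contains another member of $S$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}(i)]
Take $\gamma=3$ and $\tau=2$. Let $V=\{0,3\}^3$ be the vertex set of a cube, and let $Y$ consist of the integer points on its edges. Let $d_0^m=0$, and let $d_0^c$ be the $L^1$ distance. Two adjacent vertices $u,v$ form a cluster with losses $1$ and $2$, respectively, by using the center on their edge at distance $1$ from $u$. Hence the base is covered.

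Suppose that $(P,B,(x,z))$ is $\beta$-safe, with $P_0$ as in Lemma~\ref{lem:layers}(a). The two vertices in $P_0$ are at distance at least $3$, and distances are integers, so some $u\in P_0$ has $d_0^c(u,x)\ge2$. We claim that some neighbor $v$ of $u$ has $d_0^c(v,x)\ge5$. If $u$ and $x$ agree in a coordinate, flipping that coordinate of $u$ increases the distance by $3$. Otherwise, as $x$ lies on an edge, they differ by $3$ in at least two coordinates. Flipping the third one leaves the distance at least $6$.

Apply Lemma~\ref{lem:layers}(b) with $u'=u$. In $(B,(x,z))$, agent $(u,z)$ has loss at least $3-3^{-L}>\beta$. If $(v,z)\in B$, its loss is at least $6-3^{-L}>2\beta$. The coalition of these two agents with losses $1$ and $2$ is thus a $\beta$-threat, a contradiction.
\end{proof}

For part (ii), we use the theorem of \citet{CGV98} that computing the clique number is NP-hard for circulant graphs, that is, Cayley graphs of cyclic groups; see also \citet{GR15}. The only property of these graphs that we need is vertex-transitivity.

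\begin{proof}[Proof of Theorem~\ref{thm:barrier}(ii)]
Fix a rational $c$ with $\beta-3<c<\sqrt2-1$, and let $\gamma=3+c$. Since $c^2+2c<1$,
\begin{equation}\label{eq:c}
(1+c)\gamma<4+2c.
\end{equation}
Let $G$ be a circulant graph and let $2\le q\le|V(G)|$. We use a $\beta$-safe capture to decide whether $G$ has a clique of size $q$.

\emph{Construction.} Form a graph $G'$ by replacing each vertex of $G$ with two adjacent copies, and each edge with all four edges between the copies of its ends. On the vertex set $W$ of $G'$, let distinct vertices have distance $1$ if they are adjacent and $2$ otherwise. Let $V=Y=W^6$, and let $d_0$ be the sum of the distances in the six coordinates. Take $d_0^m=d_0$, $d_0^c=c\,d_0$, and $\tau=2q$. Since $c$ and $L$ depend only on $\beta$, the layered instance has rational distances and can be built in polynomial time. By Remark~\ref{rem:three}, it has a $\beta$-safe capture. Let $(P,B,(x,z))$ be any such capture.

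Assume that $G$ has a clique of size $q$. By vertex-transitivity, every vertex of $G'$ lies in a clique of size $\tau$. Thus, for every $u\in V$ and every coordinate $a\in[6]$, there is a set $K(u,a)\ni u$ of $\tau$ points that agree outside coordinate $a$ and have pairwise $d_0$-distance $1$. In the base cluster $(K(u,a),u)$, the loss of $u$ is $1$ and every other loss is $1+c<2$. So the base is covered, and Lemma~\ref{lem:layers}(a) gives $P=P_0\times\{z\}$.

\emph{The points of $P_0\setminus\{x\}$ have pairwise $d_0$-distance $1$.} Suppose instead that $u,u'\in P_0\setminus\{x\}$ have $d_0(u,u')\ge2$. Both are at $d_0^c$-distance at least $c$ from $x$, and $2+c=\gamma-1$, so Lemma~\ref{lem:layers}(b) applies to them.

Mark the coordinates in which $u$ and $u'$ differ; if there are more than three, mark only three. Also mark the coordinates in which $u$ and $x$ differ; if there are more than two, mark only two. Let $a$ be an unmarked coordinate. We claim that every $v\in K(u,a)\setminus\{u\}$ satisfies
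\[
d_0(v,u')\ge3\qquad\text{and}\qquad d_0(v,x)\ge2.
\]
If $u$ and $u'$ agree in coordinate $a$, then $d_0(v,u')=d_0(u,u')+1\ge3$. If not, then $v$ differs from $u'$ in three marked coordinates. In the same way, either $d_0(v,x)=d_0(u,x)+1\ge2$, or $v$ differs from $x$ in two marked coordinates. This proves the claim.

By Lemma~\ref{lem:layers}(b), the loss of $(u,z)$ in $(B,(x,z))$ is at least $3+c-\gamma^{-L}=\gamma-\gamma^{-L}>\beta$. For $v\in K(u,a)\setminus\{u\}$ with $(v,z)\in B$, the same lemma and \eqref{eq:c} bound the loss of $(v,z)$ from below by
\[
4+2c-\gamma^{-L}>(1+c)(\gamma-\gamma^{-L})>(1+c)\beta.
\]
Hence the coalition $\bigl(K(u,a)\times\{z\},(u,z)\bigr)$ is a $\beta$-threat, a contradiction.

\emph{Recovering a clique.} Any two points of $P_0\setminus\{x\}$ now differ in exactly one coordinate. It is the same coordinate for all pairs, since two points that differ from a third in different coordinates differ from each other in two. The entries in this coordinate form a clique of $G'$ with at least $2q-1$ vertices, which projects to a clique of $G$ with at least $q$ vertices.

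We can therefore decide the clique problem as follows. Compute a $\beta$-safe capture $(P,B,(x,z))$, and project the set $\{v\ne x:(v,z)\in P\}$ to $G$ along each of the six coordinates. Accept exactly when one of the projections is a clique of size at least $q$.
\end{proof}

\subsection{Weighted Single Metric Loss}\label{sec:single}

With a single metric, agents that are far apart for the centroid loss are also far apart for the non-centroid loss. This restricts the possible threats, and allows us to improve the existential bound as well.

\begin{theorem}\label{thm:single}
Consider the weighted single metric loss with $\lambda\in[0,1]$, and read $1/0$ as $\infty$. The $\min\{2+\frac1{1+\lambda},\,1+\frac1\lambda\}$-core is non-empty, and a clustering in the $\min\{3+\frac\lambda{1+\lambda},\,1+\frac1\lambda\}$-core can be computed in polynomial time.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:outer}, it suffices to give a safe capture for each of the three factors.

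\emph{The factor $1+1/\lambda$, for $\lambda>0$.} Take $(P,x,r)$ from Algorithm~\ref{alg:pivot}, and let $B=P$. Let $(S,y)$ be a coalition in $U$ with a member $i\in P$, and put $e=\max_{j\in S}d(i,j)$. Every $j\in S$ has $d(j,y)\le e+d(i,y)$. The first inequality of \eqref{eq:additive} therefore gives
\[
\ell_i(P,x)\le r\le2\lambda e+(1-\lambda)\bigl(e+d(i,y)\bigr)=(1+\lambda)e+(1-\lambda)d(i,y)\le\Bigl(1+\frac1\lambda\Bigr)\ell_i(S,y).
\]
So $(S,y)$ is not a $(1+1/\lambda)$-threat.

\emph{A bound on threats.} For the other two factors, we define $s$ and $B$ by \eqref{eq:grow}. In the setting of Lemma~\ref{lem:grow}, let $(S,y)$ be a $\beta$-threat and let $i\in S\cap P$. Put $R=\rad(S,y)$, and let $j^*\in S$ attain $e=\max_{j\in S}d(i,j)$. Since $d^m+d^c=d$, Lemma~\ref{lem:grow}(b) gives $R<s+e/\beta$. Moreover,
\[
(1+\lambda)e\le2\lambda e+(1-\lambda)\bigl(d(i,y)+d(j^*,y)\bigr)\le\ell_i(S,y)+\ell_{j^*}(S,y)<s+R<2s+\frac e\beta.
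\]
Writing $D=(1+\lambda)\beta-1>0$, we have shown that
\begin{equation}\label{eq:single}
R<s+\frac e\beta\qquad\text{and}\qquad\frac e\beta<\frac{2s}D.
\end{equation}

\emph{The factor $\beta=2+\frac1{1+\lambda}$.} Let $(P,x)$ be a most cohesive cluster in $U$, and let $r$ be its radius. Here $D=2(1+\lambda)$. If there were a threat, \eqref{eq:single} would give the contradiction
\[
r\le R<s+\frac s{1+\lambda}=(\beta-1)s=r.
\]

\emph{The factor $\beta=3+\frac\lambda{1+\lambda}$.} Take $(P,x,r)$ from Algorithm~\ref{alg:pivot}. Here $D=2(1+2\lambda)$ and $1+\lambda\beta=(1+2\lambda)^2/(1+\lambda)$. If there were a threat, \eqref{eq:additive} and \eqref{eq:single} would give the contradiction
\[
r\le\lambda e+R<s+(1+\lambda\beta)\frac e\beta<s+\frac{1+2\lambda}{1+\lambda}\,s=(\beta-1)s=r.
\]
The first and third constructions run in polynomial time.
\end{proof}

The efficient bound is largest at $\lambda=(\sqrt{13}-1)/6$, where it equals $(3+\sqrt{13})/2<3.303$. For $\lambda\in(0,1)$, we have $13+2\lambda-11\lambda^2>13(1-\lambda)^2$, and hence $f_\lambda>(3+\sqrt{13})/2$. In this range we also have $1+1/\lambda<2/\lambda$ and $2+1/(1+\lambda)<3$. Thus both bounds are strictly better than the earlier ones in Table~\ref{tab:results}. At $\lambda=1$ they equal the factor $2$ of \citet{CMS24}. At $\lambda=0$, the factor $1+\sqrt2$ of \citet{CFLM19} remains better.

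\subsection{Monotone Norm Loss}\label{sec:norm}

For a general norm, the two parts of $\ell_i(S,y)$ are each less than $s$, although their sum may not be. This costs only a little.

\begin{theorem}\label{thm:norm}
For every monotone norm loss, the $3$-core is non-empty. Given an oracle for evaluating the norm, a clustering in the $(2+\sqrt3)$-core can be computed in polynomial time.
\end{theorem}
\begin{proof}
Rescale $d^m$ and the first argument of $g$ so that $g(1,0)=1$, leaving all losses unchanged. Then, for $a,b,t\ge0$,
\begin{equation}\label{eq:norm}
a\le g(a,b)\qquad\text{and}\qquad g(a+t,b)\le g(a,b)+t.
\end{equation}
Let $|P|=\tau$ and $\rad(P,x)\le r$, and define $s$ and $B$ by \eqref{eq:grow}. Suppose that $(S,y)$ is a $\beta$-threat, and let $i\in S\cap P$. The proof of Lemma~\ref{lem:grow}(a) needs only monotonicity and \eqref{eq:norm}, so $\ell_i(B,x)\le\beta s$, $\ell_i(S,y)<s$, and $S\subseteq B$. For $j\in S$, we have the coordinatewise inequality
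\[
\bigl(\ell_j^m(B),d^c(j,x)\bigr)\le\bigl(\ell_i^m(B),d^c(i,x)\bigr)+\bigl(d^m(i,j),d^c(j,y)\bigr)+\bigl(0,d^c(i,y)\bigr).
\]
Applying $g$ gives $\beta\,\ell_j(S,y)<\ell_j(B,x)\le\beta s+\ell_j(S,y)+s$. Therefore
\begin{equation}\label{eq:normradius}
\rad(S,y)<\frac{\beta+1}{\beta-1}\,s.
\end{equation}
For $\beta=3$, the right side equals $r$. So there is no threat if $(P,x)$ is a most cohesive cluster and $r$ is its radius.

For $\beta=2+\sqrt3$, run Algorithm~\ref{alg:pivot} with the keys $\kappa(j)=g(d^m(p,j),d^c(j,x))$. By \eqref{eq:norm}, each $j\in P$ has $\ell_j(P,x)\le\kappa(j)+\rho\le r$. As in Lemma~\ref{lem:pivot}, the iteration with pivot $i$, center $y$, and $\rho=\ell_i^m(S)$ shows that $r\le\ell_i^m(S)+\rad(S,y)$. For a threat, $\ell_i^m(S)<s$ by \eqref{eq:norm}, and $\rad(S,y)<\sqrt3\,s$ by \eqref{eq:normradius}. Then $r<(1+\sqrt3)s=r$, which is impossible. In both cases, Lemma~\ref{lem:outer} completes the proof.
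\end{proof}

\section{Fully Justified Representation}\label{sec:fjr}

Repeatedly removing an $\alpha$-approximate most cohesive cluster yields an $\alpha$-FJR clustering \citep{CMS24,CSY25}. Pivot selection supplies $\alpha=2$. Hence the factor that Greedy Capture attains in non-centroid clustering is also attainable in the presence of centers and a second metric.

\begin{theorem}\label{thm:fjr}
Under the dual metric loss, a $2$-FJR clustering can be computed in polynomial time.
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg:outer}, taking $(P_t,x_t,r_t)$ from Algorithm~\ref{alg:pivot} and $B_t=P_t$. Given a coalition $(S,y)$, let $t$ be the first round in which $P_t$ contains some $i\in S$. Then $S\subseteq U_t$, and Lemma~\ref{lem:pivot} gives
\[
\ell_i(\calX)=\ell_i(P_t,x_t)\le r_t\le\ell_i^m(S)+\rad(S,y)\le2\rad(S,y).\qedhere
\]
\end{proof}

\section{Discussion}\label{sec:discussion}

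For the dual metric loss, the best core factor that can always be guaranteed lies between $2.1508$ \citep{CDO26a} and $3$ \citep{CSY25}, and the factor $2+\sqrt2$ is now attainable efficiently. We have not narrowed the first of these gaps, and we do not know whether the $3$-core can be reached in polynomial time.

Theorem~\ref{thm:barrier} indicates what progress on either question would require. It is not enough to charge each cluster to $\tau$ agents and have that cluster alone answer every coalition that meets them (for the second question, assuming $\mathrm P\ne\mathrm{NP}$). An algorithm could instead rely on later clusters to stop some of these coalitions, revise earlier choices, or round a global fractional solution, as \citet{CDO26b} do for centroid clustering.

A natural first target is the weighted single metric loss with small $\lambda$. As $\lambda\to0$, both bounds of Theorem~\ref{thm:single} tend to $3$, whereas $1+\sqrt2$ is attainable at $\lambda=0$. It would be interesting to know whether the optimal factor is continuous at this point.

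\begin{thebibliography}{11}

\bibitem[Aziz et~al.(2024)]{ALCV24}
Haris Aziz, Barton~E. Lee, Sean Morota~Chu, and Jeremy Vollen.
\newblock Proportionally representative clustering.
\newblock In \emph{Web and Internet Economics (WINE)}, pages 155--171, 2024.

\bibitem[Bredereck et~al.(2025)]{BDKP25}
Robert Bredereck, Eva Deltl, Leon Kellerhals, and Jannik Peters.
\newblock The core in max-loss non-centroid clustering can be empty.
\newblock arXiv:2511.19107, 2025.

\bibitem[Caragiannis et~al.(2024)]{CMS24}
Ioannis Caragiannis, Evi Micha, and Nisarg Shah.
\newblock Proportional fairness in non-centroid clustering.
\newblock In \emph{Advances in Neural Information Processing Systems (NeurIPS)}, pages 19139--19166, 2024.

\bibitem[Chen et~al.(2019)]{CFLM19}
Xingyu Chen, Brandon Fain, Liang Lyu, and Kamesh Munagala.
\newblock Proportionally fair clustering.
\newblock In \emph{International Conference on Machine Learning (ICML)}, pages 1032--1041, 2019.

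\bibitem[Codenotti et~al.(1998)]{CGV98}
Bruno Codenotti, Ivan Gerace, and Sebastiano Vigna.
\newblock Hardness results and spectral techniques for combinatorial problems on circulant graphs.
\newblock \emph{Linear Algebra and its Applications}, 285(1--3):123--142, 1998.

\bibitem[Cookson et~al.(2025)]{CSY25}
Benjamin Cookson, Nisarg Shah, and Ziqi Yu.
\newblock Unifying proportional fairness in centroid and non-centroid clustering.
\newblock In \emph{Advances in Neural Information Processing Systems (NeurIPS)}, pages 35349--35386, 2025.
\newblock Also arXiv:2601.00447.

\bibitem[Cookson et~al.(2026a)]{CDO26a}
Benjamin Cookson, Eva Deltl, and Yeeseok Oh.
\newblock Improved lower bounds for proportionally fair clustering.
\newblock arXiv:2606.07285, 2026.

\bibitem[Cookson et~al.(2026b)]{CDO26b}
Benjamin Cookson, Eva Deltl, and Yeeseok Oh.
\newblock Optimally selecting representative agents from a metric space.
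\newblock arXiv:2608.29097, 2026.

\bibitem[Godsil and Rooney(2015)]{GR15}
Chris Godsil and Brendan Rooney.
\newblock Hardness of computing clique number and chromatic number for Cayley graphs.
\newblock arXiv:1502.00965, 2015.

\bibitem[Kellerhals and Peters(2024)]{KP24}
Leon Kellerhals and Jannik Peters.
\newblock Proportional fairness in clustering: A social choice perspective.
\newblock In \emph{Advances in Neural Information Processing Systems (NeurIPS)}, pages 111299--111317, 2024.

\bibitem[Micha and Shah(2020)]{MS20}
Evi Micha and Nisarg Shah.
\newblock Proportionally fair clustering revisited.
\newblock In \emph{International Colloquium on Automata, Languages, and Programming (ICALP)}, pages 85:1--85:16, 2020.

\end{thebibliography}

\end{document}
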